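\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A Short Proof of the Gamma Bounds on\\ Negative Binomial Tail Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Harremo\"es proved that, on the scale of the signed log-likelihood, every step of a negative binomial distribution function is intersected by the distribution function of the corresponding Gamma distribution. We give a short proof of both bounds in this theorem for all values of the parameters. The divergence is written in two ways in terms of the function $t-\ln(1+t)$. Each way gives an equation between two integrals, and the monotonicity needed for a likelihood ratio comparison can be read off from this equation. The intersection inequalities for binomial and Poisson distributions are derived as well.
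\end{abstract}

\section{Introduction}

The tail probability of a sum of independent random variables is described by the central limit theorem near the mean and by information divergence far from the mean. The signed log-likelihood covers both ranges with one expression, and for some exponential families it gives bounds that are valid for every sample size.

Bounds of this kind for Beta and Gamma distributions go back to Alfers and Dinges \cite{AD}, and Zubkov and Serov \cite{ZS} gave a complete proof of the resulting bounds for binomial distributions. Harremo\"es and Tusn\'ady \cite{HT} treated Gamma and Poisson distributions and introduced the term \emph{intersection property}. The main theorem of Harremo\"es \cite[Theorem 7]{H}, \cite{HK} is an intersection inequality between negative binomial distributions and Gamma distributions. It is Theorem \ref{thm:main} below, and our purpose is to simplify its proof.

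As in \cite{ZS,H}, we fix the observation, let the parameter vary, and reduce the problem to the monotonicity of an implicitly defined ratio. Most of the work in \cite{H} goes into this monotonicity. The ratio is differentiated, the resulting inequality is made explicit by solving a quadratic equation, and an expression with logarithms and square roots is then differentiated again. This is carried out for the upper bound, and the lower bound is said to be similar. Our contribution is Lemma \ref{lem:key}, which gives the monotonicity for both bounds by comparing integrands, with no differentiation of the ratios. I know of no earlier proof along these lines.

Throughout, $\Phi$ is the standard Gaussian distribution function. The words increasing and decreasing are used in the weak sense, and $f\propto g$ means that $f/g$ is a positive constant.

Section \ref{sec:signed} contains the definition of the signed log-likelihood and two standard tools. Gamma distributions are treated in Section \ref{sec:gamma}, and the main theorem is proved in Section \ref{sec:neg}. In Section \ref{sec:bin} it is applied to binomial and Poisson distributions. We end with a summary and a discussion.

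\section{The signed log-likelihood and two tools}\label{sec:signed}

\begin{definition}
(See \cite{HT,H}) Let $P$ be an element with mean $\mu_0$ of a one-dimensional natural exponential family, and let $P^x$ be the element with mean $x$. The \emph{signed log-likelihood} of $P$ is
\[
G_P(x)=\sgn(x-\mu_0)\,\bigl[2D(P^x\Vert P)\bigr]^{1/2},
\]
where $D$ is information divergence. For the discrete families it is extended by continuity to the endpoints of the range of means.
\end{definition}

All our divergences can be expressed by the function
\[
\psi(t)=t-\ln(1+t),\qquad t>-1,
\]
which falls strictly from $\infty$ to $0$ on $(-1,0]$ and rises strictly to $\infty$ on $[0,\infty)$. The first tool is a form of Taylor's formula:
\begin{equation}\label{eq:taylor}
\psi(ct)=t^2\int_0^c\frac{s\dd s}{1+st}\qquad\text{for } c\ge0,\ ct>-1 .
\end{equation}
Indeed, both sides vanish at $c=0$ and have derivative $ct^2/(1+ct)$ with respect to $c$. The second tool is the classical likelihood ratio comparison, used for such problems in \cite{HT}.

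\begin{lemma}\label{lem:lr}
Let $f_1,f_2$ be positive probability densities on an interval, with distribution functions $F_1,F_2$. If $f_1/f_2$ is decreasing, then $F_1\ge F_2$. A finite set of points may be disregarded in the hypothesis.
\end{lemma}

\begin{proof}
The difference $f_1-f_2$ can change sign only from positive to negative. Hence $F_1-F_2$ first increases and then decreases, and it tends to $0$ at both ends of the interval.
\end{proof}

\section{Gamma distributions}\label{sec:gamma}

Let $X$ have the Gamma distribution $\Gamma(k,\theta)$ with shape $k>0$ and scale $\theta>0$. If we write $x=k\theta(1+z)$, then
\begin{equation}\label{eq:Ggamma}
G_{\Gamma(k,\theta)}(x)=\sgn(z)\,[2k\psi(z)]^{1/2},
\end{equation}
which is an increasing bijection from $(0,\infty)$ to $\mathbb R$. The function $F_k(z)=\Pr(X\le k\theta(1+z))$ does not depend on $\theta$, and
\begin{equation}\label{eq:density}
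F_k'(z)\propto(1+z)^{k-1}e^{-kz}=\frac{e^{-k\psi(z)}}{1+z}.
\end{equation}
For $-1<z<0$, Markov's inequality applied to $e^{-uX/\theta}$ with $u=-z/(1+z)$ gives the Chernoff bound
\begin{equation}\label{eq:chernoff}
F_k(z)\le e^{uk(1+z)}(1+u)^{-k}=e^{-k\psi(z)} .
\end{equation}

The next theorem is needed only for the Gaussian bounds in Section \ref{sec:bin}, and plays no part in the proof of the main theorem. Its right inequality is from \cite{HT}.

\begin{theorem}\label{thm:gauss}
Let $Y_k$ have distribution $\Gamma(k,1)$. For all $k,y>0$,
\[
\Pr(Y_{k+1/2}\le y)\le\Phi\bigl(G_{\Gamma(k,1)}(y)\bigr)\le\Pr(Y_k\le y).
\]
\end{theorem}

\begin{proof}
Put $G=G_{\Gamma(k,1)}$ and $y=k(1+z)$. By \eqref{eq:Ggamma} we have $GG'=z/(1+z)$ and $e^{-G^2/2}\propto y^ke^{-y}$. So for $y\ne k$ the distribution function $\Phi(G(y))$ has density proportional to
\[
y^{k-1}e^{-y}J(z)^{-1/2},\qquad\text{where}\quad J(z)=\frac{\psi(z)}{z^2}=\int_0^1\frac{s\dd s}{1+sz}.
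\]
The integrand shows that $J(z)$ is decreasing and that $(1+z)J(z)$ is increasing. Thus the ratio of this density to that of $Y_k$ is increasing, and its ratio to that of $Y_{k+1/2}$ is decreasing. Now apply Lemma \ref{lem:lr}.
\end{proof}

\section{Negative binomial distributions}\label{sec:neg}

For real $k,\theta>0$, the negative binomial distribution $neg(k,\theta)$ has mean $k\theta$ and point probabilities
\[
\Pr(M=j)=\frac{\Gamma(k+j)}{j!\,\Gamma(k)}\,p^k(1-p)^j,\qquad p=\frac1{1+\theta}.
\]
For $j\ge1$ let $\beta_j(p)=\frac{\Gamma(k+j)}{\Gamma(k)\Gamma(j)}p^{k-1}(1-p)^{j-1}$ be the Beta density, and put $\beta_0=0$. The derivative of $\Pr(M=j)$ with respect to $p$ is $\beta_{j+1}-\beta_j$, so summation gives the familiar formula
\begin{equation}\label{eq:beta}
\Pr(M<j)=\int_0^p\beta_j(u)\dd u .
\end{equation}

Fix $k$ and $m>0$, put $n=k+m$, and let $p$ vary in $(0,1)$. The divergence of $neg(k,m/k)$ from $neg(k,\theta)$ is
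\begin{equation}\label{eq:D}
D(p)=k\ln\frac{k}{np}+m\ln\frac{m}{n(1-p)} .
\end{equation}
We measure the deviation of $m$ from the mean $k\theta$ by the two quantities
\[
t=\frac{np}{k}-1,\qquad w=\frac{mp}{k(1-p)}-1=\frac{t}{1-p}.
\]
Both exceed $-1$, increase strictly with $p$, and have the sign of $m-k\theta$. Since $1-kt/m=n(1-p)/m$ and $1+kw/n=m/(n(1-p))$, we have
\begin{equation}\label{eq:two}
D=k\psi(t)+m\psi(-kt/m)=k\psi(w)-n\psi(kw/n).
\end{equation}
In each expression the linear terms cancel and the logarithms add up to \eqref{eq:D}.

By \eqref{eq:Ggamma}, the equation $G_{\Gamma(k,\theta)}(x)=G_{neg(k,\theta)}(m)$ says that $x=k\theta(1+z)$, where $z=z(p)$ is determined by
\begin{equation}\label{eq:z}
k\psi(z)=D(p),\qquad\sgn z=\sgn t .
\end{equation}

\begin{lemma}\label{lem:key}
As functions of $p\in(0,1)\setminus\{k/n\}$, the ratio $\rho=z/t$ is increasing and the ratio $\sigma=z/w$ is decreasing.
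\end{lemma}

\begin{proof}
Both ratios are positive. Substitute $D=k\psi(\rho t)=k\psi(\sigma w)$ in \eqref{eq:two} and apply \eqref{eq:taylor} to every term. After cancelling $kt^2$ and $kw^2$, respectively, we get
\begin{align}
\int_1^\rho\frac{s\dd s}{1+st}&=\frac mk\int_0^{k/m}\frac{s\dd s}{1-st},\label{eq:rho}\\
\int_\sigma^1\frac{s\dd s}{1+sw}&=\frac nk\int_0^{k/n}\frac{s\dd s}{1+sw}.\label{eq:sigma}
\end{align}
All denominators are positive on the ranges of integration, so $\rho>1$ and $\sigma<1$.

When $t$ increases, the right side of \eqref{eq:rho} increases, while the positive integrand on the left decreases. Therefore the upper limit $\rho$ increases.

Next let $H_w$ be the distribution function on $(0,1)$ with density proportional to $s/(1+sw)$. Then \eqref{eq:sigma} reads
\[
H_w(\sigma)+\frac nk\,H_w(k/n)=1 .
\]
For $w_1<w_2$ the ratio $(1+sw_1)/(1+sw_2)$ is decreasing in $s$, so $H_{w_2}\ge H_{w_1}$ by Lemma \ref{lem:lr}. The left side is thus increasing in $w$ and strictly increasing in $\sigma$. Therefore $\sigma$ decreases when $w$ increases.
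\end{proof}

\begin{theorem}\label{thm:main}
(From \cite{H}) Let $k,\theta>0$, let $M$ have distribution $neg(k,\theta)$, and let $X$ have distribution $\Gamma(k,\theta)$. If $m\ge0$ is an integer and $G_{\Gamma(k,\theta)}(x)=G_{neg(k,\theta)}(m)$, then
\[
\Pr(M<m)\le\Pr(X\le x)\le\Pr(M\le m).
\]
\end{theorem}

\begin{proof}
Let $m\ge1$. We have $D'(p)=kt/(p(1-p))$, and $D$ vanishes at $k/n$ and tends to $\infty$ at $0$ and at $1$. So \eqref{eq:z} defines an increasing bijection $z\colon(0,1)\to(-1,\infty)$, which is smooth for $p\ne k/n$ and there satisfies
\[
\frac{zz'}{1+z}=\frac{t}{p(1-p)} .
\]
Hence $F(p)=F_k(z(p))=\Pr(X\le x)$ is a continuous distribution function on $(0,1)$. By \eqref{eq:density}, and since $e^{-D}\propto p^k(1-p)^m$ and $t=(1-p)w$, its density satisfies
\[
F'(p)\;\propto\;\frac{e^{-D}z'}{1+z}\;\propto\;\frac tz\,p^{k-1}(1-p)^{m-1}\;=\;\frac wz\,p^{k-1}(1-p)^{m}.
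\]
Thus $F'/\beta_m\propto1/\rho$ and $\beta_{m+1}/F'\propto\sigma$. Both are decreasing by Lemma \ref{lem:key}, so Lemma \ref{lem:lr} gives
\begin{equation}\label{eq:sandwich}
\int_0^p\beta_m(u)\dd u\le F(p)\le\int_0^p\beta_{m+1}(u)\dd u .
\end{equation}
By \eqref{eq:beta} this is the assertion.

For $m=0$ the lower bound is trivial. Here $x=k\theta(1+z)$ with $z<0$ and $k\psi(z)=-k\ln p$, so \eqref{eq:chernoff} gives $\Pr(X\le x)\le p^k=\Pr(M\le0)$.
\end{proof}

Applying the theorem at $m$ and at $m+1$ encloses the distribution function of $M$.

\begin{corollary}
If $x_j$ is the solution of $G_{\Gamma(k,\theta)}(x_j)=G_{neg(k,\theta)}(j)$, then for every integer $m\ge0$,
\[
\Pr(X\le x_m)\le\Pr(M\le m)\le\Pr(X\le x_{m+1}).
\]
\end{corollary}

\section{Binomial and Poisson distributions}\label{sec:bin}

For completeness we pass from waiting times to counts, following \cite[Section 8]{H}. Let $K$ have distribution $bin(n,p)$ with $p=1/(1+\theta)$, and let $L$ have distribution $Po(\lambda)$. The divergence of $bin(n,k/n)$ from $bin(n,p)$ is \eqref{eq:D} with $m=n-k$, and the divergence of $Po(k)$ from $Po(\lambda)$ is $k\psi(\lambda/k-1)$. Hence
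\begin{equation}\label{eq:dual}
G_{bin(n,p)}(k)=-G_{neg(k,\theta)}(n-k),\qquad G_{Po(\lambda)}(k)=-G_{\Gamma(k,1)}(\lambda),
\end{equation}
for real $k\in(0,n]$ and real $k>0$, respectively. We also use the Poisson process identity $\Pr(L\ge k)=\Pr(Y_k\le\lambda)$ for integers $k\ge1$.

\begin{theorem}\label{thm:binpo}
(From \cite{H}) If $k\in\{0,\dots,n\}$ and $G_{bin(n,p)}(k)=G_{Po(\lambda)}(k)$, then
\[
\Pr(K<k)\le\Pr(L<k)\le\Pr(K\le k).
\]
\end{theorem}

\begin{proof}
The case $k=0$ is trivial. For $k\ge1$, let $K$ count the successes in the first $n$ trials of a Bernoulli process, and let $M$ count the failures before the $k$th success, so that $M$ has distribution $neg(k,\theta)$. By \eqref{eq:dual}, Theorem \ref{thm:main} applies with $m=n-k$ and $x=\lambda\theta$. Hence
\[
\Pr(K>k)\le\Pr(M<n-k)\le\Pr(L\ge k)\le\Pr(M\le n-k)=\Pr(K\ge k),
\]
and it remains to take complements.
\end{proof}

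\begin{corollary}\label{cor:gauss}
For integers $k\ge0$, with $k\le n$ in the second line,
\begin{gather*}
\Pr(L<k)\le\Phi\bigl(G_{Po(\lambda)}(k)\bigr)\le\Phi\bigl(G_{Po(\lambda)}(k+\tfrac12)\bigr)\le\Pr(L\le k),\\
\Pr(K<k)\le\Phi\bigl(G_{bin(n,p)}(k)\bigr)\le\Pr(K\le k).
\end{gather*}
\end{corollary}

\begin{proof}
The two left inequalities are trivial for $k=0$. In the first line, the middle inequality holds because $G_{Po(\lambda)}$ is increasing. The outer ones follow from \eqref{eq:dual} and Theorem \ref{thm:gauss}, using its right inequality at shape $k$ and its left inequality at shape $k+\frac12$.

For the second line and $k\ge1$, choose $\lambda$ with $G_{Po(\lambda)}(k)=G_{bin(n,p)}(k)$, which is possible because $G_{\Gamma(k,1)}$ maps onto $\mathbb R$. Theorem \ref{thm:binpo} and the first line give the left inequality. The right one is the left one for $n-K$ at the point $n-k$.
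\end{proof}

The binomial bounds are those of \cite{AD,ZS}, and the Poisson bounds without the shift by $\frac12$ are in \cite{HT}. The shifted bound was proposed on numerical evidence in the discussion of \cite{H}. We include it because it requires no extra work, and make no claim of priority for it.

\section{Summary}

Each bound in Theorem \ref{thm:main} corresponds to one of the two expressions \eqref{eq:two} for the divergence, as shown in Table \ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Bound & Expression for $D$ & Monotone ratio & Beta density\\
\hline\hline
Lower & $k\psi(t)+m\psi(-kt/m)$ & $z/t$ increasing & $\beta_m$\\
\hline
Upper & $k\psi(w)-n\psi(kw/n)$ & $z/w$ decreasing & $\beta_{m+1}$\\
\hline
\end{tabular}
\caption{The two halves of the proof.}\label{tab}
\end{table}

\section{Discussion}

The substitution \eqref{eq:z} is of the kind used by Temme in the uniform asymptotics of the incomplete Beta function; see \cite[Section 2.2.2]{GST}. The ratio $\sigma$ is the one studied in \cite{H}, and \eqref{eq:taylor} is closely related to the formula there that expresses divergence by the variance function. What shortens the proof is the combination of \eqref{eq:taylor} with \eqref{eq:two}. It places the unknown ratio in a limit of integration and the parameter in the integrand, so the effect of each can be seen separately.

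The proof of \eqref{eq:sandwich} does not use that $m$ is an integer. For all real $k,m>0$ it shows that the distribution $F$ lies between the Beta distributions with parameters $(k,m)$ and $(k,m+1)$ in the likelihood ratio order. Integrality is needed only to interpret these Beta distribution functions as negative binomial probabilities.

\end{document}
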